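\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

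\title{On the Design of Collaborative Compressive Sensing Systems:\\
Linear Convergence for Almost All Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collaborative compressive sensing (CCS) system combines one sensing matrix with $K$ sparsifying dictionaries. Zhu, Li, Ding, Li and He gave an alternating minimization algorithm that learns them jointly, and proved that its iterates converge, with no rate. We show that for almost all training data the same algorithm converges linearly from every initialization, with a ratio that does not depend on the initialization. If the number of samples is at least the signal dimension, this holds for all sufficiently large values of the bound imposed on the coefficients. If the number of samples exceeds an explicit threshold, it holds for any prescribed bound. The bound may also be dropped, in which case either the coefficients tend to infinity or the convergence is linear. No generative model, incoherence, eigenvalue gap or rank condition on the limit is assumed. An example shows that an exceptional set of data cannot be avoided.
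\end{abstract}

\section{Introduction}
In compressive sensing (CS), a signal $x\in\R^N$ is recovered from $M<N$ measurements $y=\Phi x$. Recovery relies on a dictionary $\Psi$ in which $x\approx\Psi s$ with $s$ sparse. Its accuracy depends on both $\Phi$ and $\Psi$, and it is natural to learn the two together from training samples~\cite{DS}.

Zhu, Li, Ding, Li and He~\cite{ZLDLH} studied collaborative CS (CCS) systems, which decode one measurement with $K$ dictionaries and fuse the estimates. They expressed the design of the whole system as a single nonconvex problem $\min_W f(W)$. Their algorithm alternates between the sensing matrix, the atoms and the sparse coefficients, and uses orthogonal matching pursuit (OMP) for the last of these. Their main theorem states that the iterates converge to a stationary point of $f$, provided the coefficients are confined to an interval $[-b,b]$. The bound $b$ is a technical device and is meant to be large.

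The theorem does not say how fast the iterates converge. For descent methods the speed is governed by the exponent $\theta$ in the Kurdyka--\L ojasiewicz (KL) inequality
\[
|f(W)-f(W^\star)|^\theta\le C\dist(0,\partial f(W)).
\]
The value $\theta=1/2$ gives a linear rate, while larger values give only a power of the iteration count~\cite{AB}. The general bound on $\theta$ for polynomials is exponentially close to $1$ in the number of variables~\cite{DK}. Three features of the CCS problem stand in the way of $\theta=1/2$. First, critical points may be non-isolated, and may lie where the map $(\Psi,S)\mapsto\Psi S$ changes rank. Second, the sensing matrix changes the metric in which the residual is measured, so the problem is not posed as a projection of the data onto a fixed set. Third, the bound $b$ may be active at the limit.

This paper makes the following contributions.
\begin{itemize}
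\item We prove that for almost all training data the algorithm of~\cite{ZLDLH}, with the parameters allowed there, converges linearly from every starting point (Theorem~\ref{thm:main}). This holds for all large $b$ once there are $N$ samples in total. It holds for any given $b$ once each dictionary of $L_0$ atoms is trained on more than $3NL_0+2N^2/K$ samples.
\item We treat the problem with no bound on the coefficients. For almost all data, every run whose coefficients do not tend to infinity converges linearly.
\item These results rest on a \L ojasiewicz inequality with exponent $1/2$ that remains valid at singular critical points (Theorem~\ref{thm:generic}). The main step is the treatment of the sensing matrix. Its row space is an invariant subspace of an auxiliary symmetric matrix, and we control the case in which it cuts through a multiple eigenspace.
\item We give data on which the algorithm converges sublinearly, however many samples there are (Proposition~\ref{prop:slow}).
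\end{itemize}

Several lines of work are related. The KL approach gives convergence of many alternating schemes~\cite{ABRS,BST}, including schemes for dictionary learning~\cite{BJQS}. Its rates, including the recent ones in~\cite{BMMS}, take the exponent as a hypothesis. Complexity bounds for block methods on manifolds~\cite{LBNL} need no exponent but are sublinear. Linear rates for dictionary learning are proved in~\cite{AAJN,CB,RS} for data drawn from a sparse model and a start suitably close to the generating dictionary. Those results identify the limit, which ours do not, but they involve no sensing matrix. Calculus rules for the exponent of a composition require the inner map to be a submersion~\cite{LP} or to have constant rank~\cite{JO}. The paper~\cite{JO} also gives a symmetry rule and treats matrix factorization and matrix sensing without sparsity constraints.

Closest to our work are the generic linear convergence theorems of Hu and Ye for orthogonal tensor approximation~\cite{HY1} and for least squares over smooth varieties~\cite{HY2}. The idea of obtaining exponent $1/2$ from generic data is taken from them. They use the fact that a generic distance function on a manifold is Morse~\cite[Theorem~6.6]{Milnor}, together with a stratification hypothesis that keeps critical points away from singularities. In our problem singular critical points cannot be avoided (Remark~3.1), so we analyze them directly. We also borrow the reduction to finitely many smooth pieces, as in~\cite{LP}, the link between the Morse--Bott property and exponent $1/2$~\cite{Feehan,RB}, and the Lagrangian subspaces attached to a family of functions~\cite{AGV}.

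\medskip
\noindent{\bf Notations}: $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|S\|_\infty$ is the largest modulus of an entry, and $[A,B]=AB-BA$. The manifold of orthogonal projectors of rank $M$ in $\R^N$ is $\cG$. For $P\in\cG$ we write $Q=I-P$. The tangent space $T_P\cG$ consists of the symmetric $A$ with $PAP=QAQ=0$. Dots mark tangent vectors, and $\grad$ is the Riemannian gradient. A property holds for \emph{generic} $X$ if it holds outside a semi-algebraic set with empty interior. Such a set lies in an algebraic hypersurface and has measure zero.

Section~\ref{sec:design} recalls the design problem and the algorithm. Section~\ref{sec:structure} studies the critical points. The main results are in Section~\ref{sec:performance}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Design of CCS Systems}\label{sec:design}
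\subsection{Problem formulation}
Fix integers $1\le M<N$, $1\le\kappa\le L_0$ and $K,J_0\ge1$, weights $\alpha,\beta>0$, and $b\in(0,\infty]$. Put $L=KL_0$, $J=KJ_0$ and $D=NJ$. The $i$-th dictionary $\Psi_i\in\R^{N\times L_0}$ represents the samples $X_i\in\R^{N\times J_0}$ with coefficients $S_i\in\R^{L_0\times J_0}$. Write
\[
X=[X_1\ \cdots\ X_K],\quad \Psi=[\Psi_1\ \cdots\ \Psi_K],\quad S=\diag(S_1,\dots,S_K),\quad Z=\Psi S,\quad P=\Phi^\T\Phi.
\]
Let $\psi_\ell$ be the $\ell$-th column of $\Psi$ and $s_\ell^\T$ the $\ell$-th row of $S$. The design problem of~\cite{ZLDLH} is to minimize
\begin{equation}\label{eq:F}
F_X=\|X-Z\|^2+\alpha\|P(X-Z)\|^2+\beta\|QZ\|^2
\end{equation}
over $W=(\Phi,\Psi,S)$, subject to
\[
\Phi\Phi^\T=I_M,\qquad \|\psi_\ell\|=1,\qquad \|S(:,j)\|_0\le\kappa,\qquad \|S\|_\infty\le b\qquad\text{for all }\ell,j.
\]
Let $f$ be $F_X$ plus the indicator function of the feasible set. A point is \emph{stationary} if $0$ belongs to the limiting subdifferential of $f$ there.

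\subsection{The algorithm}
The following is the algorithm of~\cite{ZLDLH}, with the atom-by-atom update and the alignment of sensing matrices used in its analysis there.

\medskip
\noindent{\bf Algorithm 1.} Choose $\nu_1,\nu_2,\nu_3>0$ and $0<\nu_4<1/L_{cs}$, where $L_{cs}=2(1+\alpha+\beta)L_0$. Start from a feasible $W_0$. For $k=1,2,\dots$ perform the steps below, with all other variables held at their latest values.
\begin{enumerate}
\item Find a minimizer $\Phi$ of $F_X+\nu_1\|\Phi^\T\Phi-P_{k-1}\|^2$ subject to $\Phi\Phi^\T=I_M$. Among the matrices $O\Phi$ with $O$ orthogonal, let $\Phi_k$ be nearest to $\Phi_{k-1}$.
\item For $\ell=1,\dots,L$, let $\psi_{\ell,k}$ minimize $F_X+\nu_2\|\psi_\ell-\psi_{\ell,k-1}\|^2$ on the unit sphere.
\item For each $i$, compute a candidate $\widetilde S_i$ by OMP. Accept it as $S_{i,k}$ if $\|\widetilde S_i\|_\infty\le b$ and it lowers $F_X$ by at least $\nu_3\|\widetilde S_i-S_{i,k-1}\|^2$. Otherwise let $S_{i,k}$ be a feasible matrix nearest to $S_{i,k-1}-\nu_4\nabla_{S_i}F_X$.
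\end{enumerate}

A \emph{run} is any sequence $\{W_k\}$ obtained in this way, with ties broken arbitrarily. We use only one property of OMP: each column of its output minimizes $F_X$ among the vectors supported on some set of $\kappa$ indices. This is also true if OMP stalls early, because the column is then an unconstrained minimizer.

\section{Structure of the Critical Points}\label{sec:structure}
\subsection{Patterns and optimality conditions}
A \emph{pattern} declares each entry of $S$ to be either free or fixed at one of $0,b,-b$. Entries outside the diagonal blocks are fixed at $0$, and $0$ is the only fixed value when $b=\infty$. There are finitely many patterns. Fix one, and let $\cM$ be the set of $w=(\Psi,S)$ with unit atoms, the prescribed fixed entries and arbitrary real free entries. It is a closed set, and a product of spheres and a Euclidean space. Put $\varphi(w)=\Psi S$. In this section $F_X$ is a smooth function of $(P,w)\in\cG\times\cM$.

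Let $a=\alpha/(1+\alpha)$ and $\gamma=a\beta/2$. Define the weighted residual
\[
R=-\tfrac12\nabla_ZF_X=(I+\alpha P)(X-Z)-\beta QZ.
\]
The columns of $X,Z,R$ are $x_j,z_j,r_j$. Since $(I+\alpha P)^{-1}=I-aP$, the data can be recovered as
\begin{equation}\label{eq:chi}
X=\chi(P,Z,R):=(I+\beta Q)Z+(I-aP)R.
\end{equation}
We also put
\[
h_R(w)=\ip{R}{\varphi(w)},\qquad \lambda_\ell=\psi_\ell^\T Rs_\ell,\qquad G=\beta ZZ^\T-aRR^\T-2\gamma RZ^\T.
\]
In $h_R$ the matrix $R$ is held fixed. Let $\cC_R\subset\cM$ be the critical set of $h_R$, and $H=H(w)$ the Hessian of $h_R$ at $w\in\cC_R$. Membership in $\cC_R$ means that
\begin{equation}\label{eq:crit}
Rs_\ell=\lambda_\ell\psi_\ell\ \text{ for all }\ell,\qquad \psi_\ell^\T r_j=0\ \text{ for all free }(\ell,j).
\end{equation}
It implies
\begin{equation}\label{eq:RZ}
RZ^\T=\sum_\ell\lambda_\ell\psi_\ell\psi_\ell^\T,
\end{equation}
so $RZ^\T$ and $G$ are symmetric when $w\in\cC_R$.

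\begin{lemma}\label{lem:crit}
The gradients of $F_X$ in $w$ and in $P$ are $-2\grad h_R(w)$ and $-(PGQ+QG^\T P)$. Hence $(P,w)$ is critical if and only if $w\in\cC_R$ and $[P,G]=0$.
\end{lemma}
\begin{proof}
The first formula is the chain rule. Let $E=X-Z$. The derivative of $F_X$ along $A\in T_P\cG$ is $-\ip{A}{\beta ZZ^\T-\alpha EE^\T}$. From $PE=PR/(1+\alpha)$ and $QE=Q(R+\beta Z)$ we get $P(\beta ZZ^\T-\alpha EE^\T)Q=PGQ$, which gives the second formula.
\end{proof}

\begin{lemma}\label{lem:height}
For every $R$, the set $\cC_R$ is a submanifold whose tangent space at each $w$ is $\ker H(w)$.
\end{lemma}
\begin{proof}
The terms of $h_R=\sum_\ell\psi_\ell^\T Rs_\ell$ have disjoint variables, so it suffices to treat one. It has the form $\psi^\T(u+C\sigma)$, where $\sigma$ lists the free entries of the row. After translating $\sigma$ we may assume $C^\T u=0$.

The critical equations are $C^\T\psi=0$ and $u+C\sigma=\lambda\psi$. As $u$ and $\psi$ are orthogonal to the range of $C$, the second equation splits into $C\sigma=0$ and $u=\lambda\psi$. The kernel of the Hessian is given by $\dot\psi\perp\psi$, $C^\T\dot\psi=0$ and $C\dot\sigma=\dot\lambda\psi+\lambda\dot\psi$. The last equation splits in the same way into $C\dot\sigma=0$, $\dot\lambda=0$ and $\lambda\dot\psi=0$.

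If $u\ne0$, the critical set is $\{\pm u/\|u\|\}\times\ker C$ and the kernel is $\{0\}\times\ker C$. If $u=0$, the critical set is the unit sphere of $\ker C^\T$ times $\ker C$, and the kernel is $(\psi^\perp\cap\ker C^\T)\times\ker C$.
\end{proof}

\subsection{The linearized conditions}
On the $2D$-dimensional space of pairs $v=(\dot Z,\dot R)$ consider the nondegenerate skew form
\[
\omega(v,v')=\ip{\dot Z}{\dot R'}-\ip{\dot Z'}{\dot R}.
\]
A subspace on which $\omega$ vanishes has dimension at most $D$. If its dimension is $D$, it is called Lagrangian, and it contains every vector that is $\omega$-orthogonal to it. For $w\in\cC_R$, with $d\varphi$ taken at $w$, define
\[
\cL=\{(d\varphi\,\dot w,\dot R):\ H\dot w+d\varphi^*\dot R=0\},\qquad \cH=\cH(w)=d\varphi(\ker H).
\]
The equation defining $\cL$ is the linearization of~\eqref{eq:crit}. Write $\dot G(v)$ for the derivative of $G$ along $v$. For symmetric $A$ put
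\[
\xi_A=(A\hat Z,A\hat R),\qquad\text{where }\ \hat Z=aR+\gamma Z,\quad \hat R=\beta Z-\gamma R.
\]

\begin{lemma}\label{lem:lag}
Let $w\in\cC_R$ and let $A,B$ be symmetric.
\begin{enumerate}[(i)]
\item $\cL$ is Lagrangian and contains $\cH\times\{0\}$. Its projection to the second factor is $\cH^\perp$.
\item $(\Omega Z,\Omega R)\in\cL$ for every skew matrix $\Omega$, and $\dot G(v)$ is symmetric for $v\in\cL$.
\item $\ip{A}{\dot G(v)}=2\omega(v,\xi_A)$ for all $v$, and $\omega(\xi_A,\xi_B)=0$. If $\xi_A\in\cL$, then $\dot G(\xi_A)=0$.
\item The inner product of $A$ with the derivative of $RZ^\T$ along $\xi_A$ is $\beta\|AZ\|^2+a\|AR\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The form $\omega$ vanishes on $\cL$ because $H$ is symmetric. The range of $(\dot w,\dot R)\mapsto H\dot w+d\varphi^*\dot R$ is the orthogonal complement of $\ker H\cap\ker d\varphi$. Its kernel therefore has dimension $D+\dim(\ker H\cap\ker d\varphi)$. Passing to $(d\varphi\,\dot w,\dot R)$ removes the second summand, so $\dim\cL=D$. The defining equation is solvable for $\dot w$ exactly when $d\varphi^*\dot R\perp\ker H$, that is, when $\dot R\perp\cH$. Taking $\dot R=0$ gives $\cH\times\{0\}$.

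(ii) Conditions~\eqref{eq:crit} are preserved when $\Psi$ and $R$ are rotated together, which gives the first claim. For $v\in\cL$ it follows that $0=\omega(v,(\Omega Z,\Omega R))=\tr(\Omega(R\dot Z^\T+\dot RZ^\T))$ for all skew $\Omega$. So the derivative of $RZ^\T$ is symmetric, and so is that of $G$.

(iii) Differentiation gives $\ip{A}{\dot G(v)}=2\ip{\dot Z}{A\hat R}-2\ip{A\hat Z}{\dot R}$. Next, $\omega(\xi_A,\xi_B)=\tr(AB(\hat R\hat Z^\T-\hat Z\hat R^\T))=0$, since $RZ^\T$ is symmetric. Hence $\dot G(\xi_A)$ is skew, and the last claim follows from (ii).

(iv) The inner product is $\ip{A\hat R}{AZ}+\ip{AR}{A\hat Z}$, in which the terms containing $\gamma$ cancel.
\end{proof}

At a critical point $(P,w)$ of $F_X$ put
\[
\widehat\cT=\{(\dot P,v)\in T_P\cG\times\cL:\ [\dot P,G]+[P,\dot G(v)]=0\}.
\]

\begin{definition}
A critical point $(P,w)$ is \emph{regular} if
\begin{enumerate}[(R1)]
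\item $d\chi$ is injective on $\widehat\cT$, and
\item $\dim\cH(w)\ge\dim\cH(w')$ for all $w'\in\cC_R$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:loj}
Near a regular critical point $(P,w)$ in $\cG\times\cM$, there is a constant $C$ with
\begin{equation}\label{eq:loj}
|F_X-F_X(P,w)|\le C\|\grad F_X\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:height}, $\dim\cH(w')$ is the rank of $\varphi|_{\cC_R}$ at $w'$. Rank is lower semicontinuous, so by (R2) it is constant near $w$. By the constant rank theorem, $\cC=\{w'\in\cC_R:\varphi(w')=Z\}$ is a manifold near $w$, with tangent space $\ker H\cap\ker d\varphi$. All points of $\{P\}\times\cC$ have the same $Z$, $R$ and $G$. They are therefore critical for $F_X$, by Lemma~\ref{lem:crit}.

Let $(\dot P,\dot w)$ be in the kernel of the Hessian of $F_X$, and let $v=(\dot Z,\dot R)$ be the induced variation with $X$ fixed. Differentiate the two gradients in Lemma~\ref{lem:crit}. The first gives $H\dot w+d\varphi^*\dot R=0$, so $v\in\cL$. The second shows that $PGQ$ and its transpose have zero derivative. As $G$ and $\dot G(v)$ are symmetric, $[P,G]=PGQ-QGP$ also has zero derivative. Thus $(\dot P,v)\in\widehat\cT$. Moreover $d\chi(\dot P,v)=0$ by~\eqref{eq:chi}. Now (R1) gives $\dot P=0$ and $v=0$, whence $\dot w\in\ker H\cap\ker d\varphi$.

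The kernel of the Hessian is thus the tangent space of the critical manifold $\{P\}\times\cC$. Choose local coordinates $(y_1,y_2)$ in which this manifold is $\{y_2=0\}$. The $y_2$-block of the Hessian is invertible, so $\|y_2\|=O(\|\grad F_X\|)$. Since $F_X-F_X(P,w)=O(\|y_2\|^2)$, the claim follows.
\end{proof}

\noindent{\bf Remark 3.1}: The rank of $\varphi$ on all of $\cM$ need not be locally constant at a critical point, whatever the data. Take $K=1$, $L_0=\kappa=2$, $J\ge2$ and all entries free. Solve the problem with a single atom, then duplicate the atom and divide its coefficients equally. The result is critical by Lemma~\ref{lem:crit}. There $d\varphi$ has rank at most $N+J-1$, while its generic rank is $2(N+J-2)$. This is why (R2) concerns only the restriction of $\varphi$ to $\cC_R$.

\subsection{Critical points that move with the data}
At a critical point, $P$ preserves each eigenspace of $G$. Call an eigenspace \emph{split} if $P$ is neither $0$ nor the identity on it. Let $\cE_1,\dots,\cE_n$ be the split eigenspaces, of dimensions $m_i\ge2$; possibly $n=0$. Let $\cB$ be the space of symmetric matrices that preserve each $\cE_i$, have trace zero on each $\cE_i$, and vanish on $(\bigoplus_i\cE_i)^\perp$. Put
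\[
\cB_0=\cB\cap T_P\cG=\{A\in T_P\cG:[A,G]=0\},\qquad t=\dim\cB_0,\qquad \cA=\{A\in\cB:\xi_A\in\cL\}.
\]
Note that $\cB_0\times\{0\}$ is the kernel of the projection $\widehat\cT\to\cL$. If $P$ has rank $p_i$ on $\cE_i$, then
\begin{equation}\label{eq:half}
2t=\sum_i2p_i(m_i-p_i)\le\sum_i\frac{m_i^2}{2}\le\sum_i\Big(\frac{m_i(m_i+1)}2-1\Big)=\dim\cB,
\end{equation}
and $2t=\dim\cB$ only if every $m_i$ equals $2$.

A \emph{branch} is a $C^1$ map $X\mapsto(P,w,w')$ on an open set of data with three properties: $(P,w)$ is critical for $F_X$; the point $w'$ maximizes $\dim\cH$ on $\cC_R$; and the distinct eigenvalues of $G$ and its eigenprojections are $C^1$ in $X$. At a point of a branch, let $\cT$ be the range of the derivative of $X\mapsto(P,Z,R)$. Let $\cT_1$ be its projection to the pair $(\dot Z,\dot R)$, and put
\[
\cV=\{(\dot P,A)\in T_P\cG\times\cB:\ (\dot P,\xi_A)\in\cT\}.
\]

\begin{lemma}\label{lem:branch}
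The following hold at every point of a branch.
\begin{enumerate}[(i)]
\item $\cT\subset\widehat\cT$, the map $d\chi:\cT\to\R^{N\times J}$ is bijective, and $\dot G(v)\perp\cB$ for $v\in\cT_1$.
\item $\cV\subset\cB_0\times\cA$ and $\dim\cV\ge\dim\cB$.
\item If $\cT=\widehat\cT$ and $\cL=\cT_1+(\cH\times\{0\})$, then $(P,w)$ is regular. Both equalities hold if $n=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For the first two claims, differentiate the critical equations and~\eqref{eq:chi}. For the third, let $\Pi$ be the eigenprojection of an eigenvalue $\tau$. Differentiating $G\Pi=\tau\Pi$ gives $\Pi\dot G\Pi=\dot\tau\Pi$, which is orthogonal to the traceless matrices on that eigenspace.

(ii) If $(\dot P,A)\in\cV$, then $\xi_A\in\cL$, so $A\in\cA$ and $\dot G(\xi_A)=0$. Hence $[\dot P,G]=0$ and $\dot P\in\cB_0$. By (i) and Lemma~\ref{lem:lag}, $\omega$ vanishes on $\cT_1+\{\xi_A:A\in\cB\}$, so this space has dimension at most $D$. The linear map $((\dot P,v),A)\mapsto v-\xi_A$ sends $\cT\times\cB$ into it. Its domain has dimension $D+\dim\cB$, and its kernel is isomorphic to $\cV$.

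(iii) The first equality and (i) give (R1). Since $w'\in\cC_R$ along the branch, Lemma~\ref{lem:lag}(i) at $w'$ gives $\dot R\perp\cH(w')$ for all $(\dot Z,\dot R)\in\cT_1$. By the second equality, these $\dot R$ fill $\cH(w)^\perp$. Thus $\cH(w')\subset\cH(w)$, which gives (R2). If $n=0$, the projection $\widehat\cT\to\cL$ is injective. Then $\dim\cT=\dim\cL=D$ forces $\cT=\widehat\cT$ and $\cT_1=\cL$.
\end{proof}

Only split eigenspaces can therefore cause a failure of regularity along a branch. The next lemma helps to exclude them. It makes no reference to $G$, so that it can also be applied to limits.

\begin{lemma}\label{lem:rank}
Let $P\in\cG$ and $n\ge1$. Let $\cE_1,\dots,\cE_n$ be mutually orthogonal $P$-invariant subspaces, on none of which $P$ is $0$ or the identity. Define $\cB$ as above and $t=\dim(\cB\cap T_P\cG)$. If $X=\chi(P,Z,R)$ has rank $N$, then $\cK=\{A\in\cB:AZ=AR=0\}$ satisfies $t+\dim\cK<\dim\cB$.
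\end{lemma}
\begin{proof}
A matrix that commutes with $P$ and annihilates $Z$ and $R$ also annihilates $X$, and so is zero. The elements of $\cB$ that commute with $P$ have codimension $t$. Hence $\dim\cK\le t$, and by~\eqref{eq:half} we are done unless all $m_i=2$. In that case a nonzero $A\in\cK$ would be invertible on some $\cE_i$. The projector onto $\cE_i$ would then annihilate $Z$ and $R$, although it commutes with $P$. So $\cK=\{0\}$, and $t<\dim\cB$.
\end{proof}

\section{Performance Analysis}\label{sec:performance}
Our first theorem gives three situations in which generic data produce only regular critical points.

\begin{theorem}[Generic regularity]\label{thm:generic}
Fix a pattern and consider $F_X$ on $\cG\times\cM$.
\begin{enumerate}[(i)]
\item Let $J\ge N$. For generic $X$ there is $b_0(X)<\infty$ such that, for every finite $b\ge b_0(X)$, each critical point with $\lambda_1,\dots,\lambda_L\ge0$ is regular.
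\item Let $J>3NL+2N^2$ and fix $b$. For generic $X$, every critical point is regular.
\item Let $J\ge N$ and let all fixed entries be zero. For generic $X$, every critical point is regular.
\end{enumerate}
In particular, \eqref{eq:loj} holds near each of these critical points.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. In (i) and (iii), split eigenspaces are excluded by showing that $RZ^\T$ is constant, or nearly so, along a branch. In (ii) we do not exclude them. We show instead that they are two-dimensional and do not affect regularity.

Say that a run \emph{converges linearly with ratio $q\in(0,1)$} if there is a stationary point $W^\star$ of $f$ such that
\[
\|W_k-W^\star\|=O(q^{k/2}),\qquad 0\le f(W_{k+1})-f(W^\star)\le q\,\big(f(W_k)-f(W^\star)\big)\ \text{ for all large }k.
\]

\begin{theorem}[Linear convergence of Algorithm 1]\label{thm:main}
Let $\nu_1,\dots,\nu_4$ be any parameters allowed in Algorithm~1.
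\begin{enumerate}[(i)]
\item Let $KJ_0\ge N$. For generic $X$ there is $b_0(X)<\infty$ such that, for every finite $b\ge b_0(X)$, every run converges linearly.
\item Let $J_0>3NL_0+2N^2/K$ and fix any finite $b>0$. For generic $X$, every run converges linearly.
\item Let $KJ_0\ge N$. For generic $X$ and every $b\in(0,\infty]$, a run converges linearly whenever it has an accumulation point with $\|S\|_\infty<b$. In particular, if $b=\infty$, then either $\|S_k\|\to\infty$ or the run converges linearly.
\end{enumerate}
The exceptional sets and $b_0(X)$ depend neither on $\nu_1,\dots,\nu_4$ nor on $W_0$. In (i) and (ii), once the data and parameters are fixed, a single ratio $q$ serves for all runs.
\end{theorem}

The proof is in Appendix~\ref{app:main} and does not use the convergence theorem of~\cite{ZLDLH}. The next result, proved in Appendix~\ref{app:slow}, shows that no number of samples makes (ii) true for all data.

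\begin{proposition}\label{prop:slow}
Let $N=L_0=\kappa=2$, $M=K=1$ and $b<\infty$, and let all $J_0$ samples equal $(2b,0)^\T$. Then some run satisfies $f(W_k)\to0$ and $f(W_k)\ge ck^{-4}$ for all $k\ge1$, with $c>0$.
\end{proposition}

\noindent{\bf Remark 4.1}:
\begin{itemize}
\item Data with a joint density are generic with probability one. This includes any fixed training set after an arbitrarily small Gaussian perturbation.
\item The limit may have repeated atoms, unused atoms, or columns with fewer than $\kappa$ nonzero entries. In (i) and (ii) it may also have coefficients equal to $\pm b$, and strict complementarity is not assumed.
\item The numbers $q$ and $b_0(X)$ are not explicit, and the iteration at which the linear regime begins may depend on the run. As in~\cite{ZLDLH}, the limit is not claimed to be a global minimizer.
\item The experiments of~\cite{ZLDLH} have $N=64$, $L_0=100$, $J_0=6000$ and $K=5$. These sizes meet the sample condition of (i) and (iii), but not that of (ii).
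\end{itemize}

\section{Conclusion}\label{sec:conclusion}
For almost all training data, the convergence theorem for the CCS design algorithm can be strengthened to linear convergence from every initialization, provided either the coefficient bound or the training set is large. The algorithm itself needs no change. With at least $N$ samples and generic data, one case remains open: the sample size is below the threshold of Theorem~\ref{thm:main}(ii), $b<b_0(X)$, and the limit attains the bound. Quantitative estimates of $q$ would also be of interest.

\appendix
\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
We use the following standard facts of semi-algebraic geometry~\cite{BCR,vdD}.
\begin{itemize}
\item Sets and maps defined by first-order formulas over the reals are semi-algebraic. This applies to criticality, regularity, $\dim\cH$ and the spectral decomposition of $G$.
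\item A semi-algebraic family of nonempty sets has a semi-algebraic selection.
\item Given finitely many semi-algebraic sets and maps, there is a cylindrical decomposition into $C^1$ cells, compatible with the sets, on whose cells the maps are $C^1$.
\item The union of a semi-algebraic family of sets of dimension at most $d$, over a parameter set of dimension $d'$, has dimension at most $d+d'$. A semi-algebraic subset of $\R^D$ has empty interior exactly when its dimension is less than $D$.
\item A semi-algebraic function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$.
\end{itemize}
By the first three facts, if the data having a non-regular critical point contain an open set, then some smaller open set carries a branch of non-regular points. By Lemma~\ref{lem:branch}(iii), $n\ge1$ everywhere on such a branch. In each part we derive a contradiction.

\medskip
\noindent{\it Proof of Part (iii).}
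Take a branch of non-regular points and a point of it where $X$ has rank $N$. Every term of $\lambda_\ell=\sum_jS_{\ell j}\psi_\ell^\T r_j$ vanishes, either by~\eqref{eq:crit} or because the entry is fixed at zero. By~\eqref{eq:RZ}, $RZ^\T=0$ along the branch. Lemma~\ref{lem:lag}(iv) then gives $AZ=AR=0$ for all $(\dot P,A)\in\cV$. By Lemma~\ref{lem:branch}(ii), $\cV\subset\cB_0\times\cK$ and $\dim\cB\le t+\dim\cK$. This contradicts Lemma~\ref{lem:rank}.

\medskip
\noindent{\it Proof of Part (i).}
Let $b$ vary, keeping the positions and signs of the fixed entries. Let $\Sigma$ be the semi-algebraic set of pairs $(X,b)$ that admit a non-regular critical point with all $\lambda_\ell\ge0$. Suppose that the set of $X$ whose fiber in $\Sigma$ is unbounded has interior.

Select such a critical point and a maximizer $w'$ over $\Sigma$, and take a cylindrical decomposition with $b$ as the last coordinate. Over some open cell of data, the top cell lies in $\Sigma$. After shrinking, we obtain a $C^1$ semi-algebraic selection on $\cU\times(b_1,\infty)$ that is a branch for each $b$. Here $\cU$ is an open ball of matrices of rank $N$.

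\emph{Step 1: $Z$ and $R$ stay bounded, and $RZ^\T\to0$.} Fix $X\in\cU$. We have
\[
0\le\sum_\ell\lambda_\ell=\ip{R}{Z}\le(1+\alpha)\|X\|\|Z\|-\|Z\|^2.
\]
So $Z$, and hence $R$, is bounded as $b\to\infty$. Let $e(b)\ge0$ be the value of $F_X$ at the selected point. That point is critical, so only the motion of the fixed entries contributes to $e'(b)$. Using~\eqref{eq:crit},
\[
e'(b)=-\frac2b\sum_{(\ell,j)\text{ fixed}}S_{\ell j}\psi_\ell^\T r_j=-\frac2b\sum_\ell\lambda_\ell.
\]
The sum $\sum_\ell\lambda_\ell$ has a limit as $b\to\infty$. A positive limit would force $e(b)\to-\infty$, so the limit is zero. Since all $\lambda_\ell\ge0$, \eqref{eq:RZ} gives $RZ^\T\to0$.

\emph{Step 2: the derivative of $RZ^\T$ in $X$ tends to zero at some $X\in\cU$.} Let $g(X,b)$ be an entry of $RZ^\T$, and let $x$ be a coordinate of $X$. The set where $\lim_{b\to\infty}\partial_xg\ne0$ is semi-algebraic. Suppose it has interior. By Baire's theorem, for some sign and some integer $r>b_1$, the relatively closed set
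\[
\{X\in\cU:\ \pm\partial_xg(X,b)\ge1/r\ \text{ for all }b\ge r\}
\]
has interior. It then contains a segment parallel to the $x$-axis. This is impossible, because $g\to0$ at both ends of the segment. There are finitely many pairs $(g,x)$, so we can fix an $X$ at which all these limits vanish.

\emph{Step 3: passage to the limit.} Choose a sequence $b\to\infty$ along which $n$, the $m_i$, the $p_i$ and $\dim\cV$ are constant, and along which $P$, $Z$, $R$, the $\cE_i$ and $\cV$ converge. The limits satisfy~\eqref{eq:chi} and the hypotheses of Lemma~\ref{lem:rank}. Mark the limiting spaces by a superscript $\infty$. By Lemma~\ref{lem:branch}(ii), $\cV^\infty\subset\cB_0^\infty\times\cB^\infty$ and $\dim\cV^\infty\ge\dim\cB^\infty$.

Each element of $\cV^\infty$ is a limit of elements $(\dot P,A)\in\cV$. The vector $(\dot P,\xi_A)$ is the derivative of $(P,Z,R)$ in the direction $\dot X=d\chi(\dot P,\xi_A)$, and these directions are bounded by Step~1. By Step~2 and Lemma~\ref{lem:lag}(iv), $\beta\|AZ\|^2+a\|AR\|^2\to0$. Hence $\cV^\infty\subset\cB_0^\infty\times\cK$, where $\cK$ is formed from the limits. This contradicts Lemma~\ref{lem:rank}.

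\medskip
\noindent{\it Proof of Part (ii).}
At a critical point put
\[
\cA'=\{A\in\cB:A\hat R\perp\cH\},\qquad V_j=\operatorname{span}\{\psi_\ell:(\ell,j)\text{ is free}\}.
\]
By Lemma~\ref{lem:lag}(i), $\cA\subset\cA'$. Call the column $j$ \emph{good} for a pair of symmetric matrices $(A,A')$ if
\begin{equation}\label{eq:good}
AV_j\subset V_j^\perp,\qquad AV_j^\perp\subset V_j,\qquad A'V_j\subset V_j^\perp.
\end{equation}

\emph{Step 1: for generic $X$, every critical point has a column that is good for all of $\cA\times\cA'$.}
Let $(A,A')\in\cA\times\cA'$. There is $\dot w=(\dot\Psi,\dot S)$ with $H\dot w+d\varphi^*(A\hat R)=0$ and $\dot\Psi S+\Psi\dot S=A\hat Z$. The component of the first equation at a free entry $(\ell,j)$ is
\[
\dot\psi_\ell^\T r_j+\psi_\ell^\T A(\beta z_j-\gamma r_j)=0.
\]
In terms of $\Delta=\dot\Psi-\gamma A\Psi$, with columns $\delta_\ell$, we obtain
\begin{align}
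\delta_\ell^\T r_j+\beta\psi_\ell^\T Az_j&=0\quad\text{for all free }(\ell,j),\label{eq:c1}\\
aAr_j-\Delta S(:,j)&\in V_j\quad\text{for all }j.\label{eq:c2}
\end{align}
By Lemma~\ref{lem:lag}(i), $A'\hat R$ is the second component of an element of $\cL$. So~\eqref{eq:c1} also holds for $A'$, with some matrix $\Delta'$.

Now fix the parameters $(P,\Psi,A,\Delta,A',\Delta')$ and a column $j$. Let $\sigma$ be the column $S(:,j)$ with its free entries replaced by zero. By~\eqref{eq:crit}, $(z_j,r_j)$ lies in the affine space
\[
\Lambda_j=(\Psi\sigma+V_j)\times V_j^\perp,
\]
which has dimension $N$. We claim that if $j$ is not good, the above equations confine $(z_j,r_j)$ to a proper affine subspace of $\Lambda_j$.

This is clear unless the equations~\eqref{eq:c1} of column $j$ hold identically on $\Lambda_j$, for both $A$ and $A'$. If they do, varying $z_j$ gives the first and third conditions of~\eqref{eq:good}. Varying $r_j$ gives $\delta_\ell\in V_j$ for all free $(\ell,j)$. Then~\eqref{eq:c2} becomes $aAr_j-\Delta\sigma\in V_j$, an affine condition on $r_j$ alone. If this too held identically, we would have $AV_j^\perp\subset V_j$, and $j$ would be good. This proves the claim.

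By~\eqref{eq:chi}, $x_j$ is a linear function of $(z_j,r_j)$. So for fixed parameters with no good column, the possible $X$ form a set of dimension at most $(N-1)J$. The parameters range over a set of dimension at most
\[
3NL+N(N+1)+N^2/4\le3NL+2N^2<J.
\]
All such $X$ together form a set of dimension less than $D$. For any other $X$, every pair $(A,A')$ at every critical point has a good column. For fixed $j$ the conditions~\eqref{eq:good} are linear in the pair. A real vector space is not a finite union of proper subspaces, so one $j$ serves for all pairs.

\emph{Step 2: on a branch over such data, $\cA'=\cA$ and $\dim\cA=t=\frac12\dim\cB$.}
By Lemma~\ref{lem:branch}(ii) and~\eqref{eq:half},
\begin{equation}\label{eq:lower}
\dim\cA\ge\dim\cB-t\ge\tfrac12\dim\cB.
\end{equation}
Take the column $j$ from Step~1, and let $\Theta$ be the reflection equal to $I$ on $V_j$ and to $-I$ on $V_j^\perp$. For $B\in\cB$, let $\Gamma(B)$ be the orthogonal projection of $\Theta B\Theta$ onto $\cB$. The operator $\Gamma$ is self-adjoint and has norm at most $1$. By~\eqref{eq:good}, it equals $-I$ on $\cA$.

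Let $\Theta_i$ be the compression of $\Theta$ to $\cE_i$. On the symmetric matrices of $\cE_i$, the map $B\mapsto\Theta_iB\Theta_i$ has trace $\frac12((\tr\Theta_i)^2+\tr\Theta_i^2)$, as one sees by diagonalizing $\Theta_i$. The direction of the identity contributes $\tr(\Theta_i^2)/m_i$. Therefore
\begin{equation}\label{eq:trace}
\dim\cB-2\dim\cA\ \ge\ \tr\Gamma=\sum_i\Big[\frac12(\tr\Theta_i)^2+\Big(\frac12-\frac1{m_i}\Big)\tr\Theta_i^2\Big]\ \ge\ 0.
\end{equation}
Equality must hold throughout~\eqref{eq:lower} and~\eqref{eq:trace}. Thus $\dim\cA=t=\frac12\dim\cB$, all $m_i=2$, all $\tr\Theta_i=0$, and $\Gamma=I$ on the orthogonal complement $\cA^\perp$ of $\cA$ in $\cB$.

Let $B\in\cA'\cap\cA^\perp$. Since $\Gamma(B)=B$ and $\|\Theta B\Theta\|=\|B\|$, we have $\Theta B\Theta=B$, so $BV_j\subset V_j$. Together with~\eqref{eq:good}, this gives $BV_j=0$. If $B\ne0$, then $B$ is invertible on one of the planes $\cE_i$. That plane lies in the range of $B$, hence in $V_j^\perp$. Then $\Theta_i=-I$, contradicting $\tr\Theta_i=0$. So $\cA'=\cA$.

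\emph{Step 3: every point of such a branch is regular.}
For $v\in\cL$, let $\mu(v)$ be the orthogonal projection of $\dot G(v)$ onto $\cB$. Then $\ip{A}{\mu(v)}=2\omega(v,\xi_A)$ for $A\in\cB$. As $\cL$ is Lagrangian, $\mu(\cL)=\cA^\perp$, so $\dim\ker\mu=D-t$. The same identity gives $\mu(\cH\times\{0\})=(\cA')^\perp=\cA^\perp$. Hence
\begin{equation}\label{eq:sum}
\cL=\ker\mu+(\cH\times\{0\}).
\end{equation}
By Step~2 and Lemma~\ref{lem:branch}(ii), $\cV=\cB_0\times\cA$. So $\cT$ contains the kernel $\cB_0\times\{0\}$ of $\widehat\cT\to\cL$, and $\dim\cT_1=D-t$. Since $\cT_1\subset\ker\mu$ by Lemma~\ref{lem:branch}(i), we get
\begin{equation}\label{eq:T}
\cT_1=\ker\mu,\qquad \cT=\{(\dot P,v)\in\widehat\cT:\ \mu(v)=0\}.
\end{equation}

Next let $A\in\cA\cap\cB_0$. The skew matrix $\Omega=\gamma[P,A]$ commutes with $G$. Using $AP=QA$ and $2\gamma=a\beta$, put
\[
v=\xi_A+(\Omega Z,\Omega R)=(aAR+a\beta PAZ,\ \beta AZ-a\beta QAR).
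\]
By Lemma~\ref{lem:lag}, $v\in\cL$ and $\dot G(v)=[\Omega,G]=0$. So $(A,v)\in\cT$ by~\eqref{eq:T}. Substitution into
\[
d\chi(\dot P,\dot Z,\dot R)=(I+\beta Q)\dot Z+(I-aP)\dot R-\dot P(\beta Z+aR)
\]
gives $d\chi(A,v)=0$. By Lemma~\ref{lem:branch}(i), $A=0$. Counting dimensions, $\cB=\cA\oplus\cB_0$.

Finally, let $(\dot P,v)\in\widehat\cT$. The compression of $[\dot P,G]$ to $\cE_i$ is zero, so the compression of $\dot G(v)$ to $\cE_i$ commutes with $P$. Hence $\mu(v)\perp\cB_0$. Also $\mu(v)\perp\cA$, so $\mu(v)=0$. By~\eqref{eq:T}, $\cT=\widehat\cT$. By~\eqref{eq:sum}, \eqref{eq:T} and Lemma~\ref{lem:branch}(iii), the point is regular. Thus no branch of non-regular points exists.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $X$ outside the exceptional sets of Theorem~\ref{thm:generic} for all the relevant patterns, and let $b_0(X)$ be the largest of the finitely many thresholds. Write $U_k=(P_k,\Psi_k,S_k)$, $F_k=F_X(U_k)$ and $\eta_k=\|U_k-U_{k-1}\|$. The first two steps follow the scheme of~\cite{BST,ZLDLH}, and the last follows~\cite{AB}.

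\emph{Step 1: decrease.} The gradient $\nabla_{S_i}F_X$ is Lipschitz in $S_i$ with constant
\[
2\|\Psi_i^\T(I+\alpha P+\beta Q)\Psi_i\|_2\le L_{cs}.
\]
In a projected gradient step with increment $E$, the nearest point property gives $\ip{\nabla_{S_i}F_X}{E}\le-\|E\|^2/(2\nu_4)$. So that step lowers $F_X$ by at least $\frac12(\nu_4^{-1}-L_{cs})\|E\|^2$. Each of the other updates lowers $F_X$, by construction, by at least $\nu_1$, $\nu_2$ or $\nu_3$ times its squared increment. Hence
\begin{equation}\label{eq:dec}
F_{k-1}-F_k\ge c_1\eta_k^2,\qquad c_1=\min\{\nu_1,\nu_2,\nu_3,\tfrac12(\nu_4^{-1}-L_{cs})\}.
\end{equation}
Thus $F_k$ decreases to some $F^\star\ge0$, and $\eta_k\to0$.

\emph{Step 2: approximate optimality.} If $b<\infty$, the constants below are uniform on the compact feasible set. If $b=\infty$, we use them only for $U_k$ in a fixed ball and $\eta_k\le1$.

The updates of $P$ and of each atom solve their subproblems exactly, and the gradients of the proximal terms are $O(\eta_k)$. The gradient of $F_X$ is Lipschitz on bounded sets. So the Riemannian gradients of $F_X$ in $P$ and $\Psi$ at $U_k$ are $O(\eta_k)$.

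For the coefficients, define $Y_k$ on each diagonal block. If the OMP candidate was accepted, take $-\nabla_{S_i}F_X(U_k)$. Otherwise take
\[
(S_{i,k-1}-S_{i,k})/\nu_4-\nabla_{S_i}F_X(P_k,\Psi_k,S_{k-1}).
\]
On the diagonal blocks we then have
\begin{equation}\label{eq:Y}
\nabla_SF_X(U_k)+Y_k=O(\eta_k),\qquad (S_k)_{\ell j}(Y_k)_{\ell j}\ge0,\qquad (Y_k)_{\ell j}=0\ \text{ if }0<|(S_k)_{\ell j}|<b,
\end{equation}
and $Y_k$ is a limiting normal to the coefficient set at $S_k$. Indeed, after OMP each column of $Y_k$ vanishes on $\kappa$ indices that include the support. It is therefore normal at the nearby feasible vectors supported on exactly those indices. After a gradient step, $S_{i,k}$ is a projection of the corresponding block of $S_k+\nu_4Y_k$. That block of $Y_k$ is thus a proximal normal, and each nonzero entry of $S_{i,k}$ is obtained by clipping to $[-b,b]$.

Let $\cM_k$ be the manifold of the pattern of $S_k$ whose free entries are those with $0<|(S_k)_{\ell j}|<b$. We have shown that
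\begin{equation}\label{eq:err}
\|\grad_{\cG\times\cM_k}F_X(U_k)\|\le c_2\eta_k.
\end{equation}
Moreover $\lambda_\ell=-\frac12\sum_jS_{\ell j}\,\partial F_X/\partial S_{\ell j}$. By~\eqref{eq:Y}, all $\lambda_\ell$ are nonnegative at every accumulation point.

\emph{Step 3: contraction near an accumulation point.} In (i) and (ii), let $U^\star$ be any accumulation point, and let $\cC$ be the compact set of feasible $U$ with all $\lambda_\ell\ge0$. In (iii), let $U^\star$ be the given accumulation point and $\cC=\{U^\star\}$. In that case every pattern whose manifold contains $U^\star$ has only zeros as fixed entries.

Each $\bar U\in\cC$ is the center of an open ball in which, for every pattern,
\begin{equation}\label{eq:ball}
|F_X(U)-F_X(\bar U)|\le C\|\grad_{\cG\times\cM}F_X(U)\|^2\qquad(U\in\cG\times\cM).
\end{equation}
To see this, note that a small ball misses $\cG\times\cM$ if $\bar U$ is not in it. If $\bar U$ is a noncritical point of $\cG\times\cM$, the inequality follows from continuity. If $\bar U$ is critical, it follows from Theorem~\ref{thm:generic}.

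Cover $\cC$ by finitely many such balls and take the largest $C$. In (i) and (ii) this constant is independent of the run. One of the balls, with center $\bar U$, contains $U^\star$. Applying~\eqref{eq:err} and~\eqref{eq:ball} along a subsequence tending to $U^\star$ gives $F_X(\bar U)=F^\star$. Put $e_k=F_k-F^\star$ and $C_1=Cc_2^2/c_1$. For large $k$ with $U_k$ in this ball, \eqref{eq:dec}, \eqref{eq:err} and~\eqref{eq:ball} give $e_k\le C_1(e_{k-1}-e_k)$. That is,
\begin{equation}\label{eq:q}
e_k\le q\,e_{k-1},\qquad q=C_1/(1+C_1).
\end{equation}

\emph{Step 4: convergence.} Choose $\epsilon>0$ such that the ball contains the $\epsilon$-neighborhood of $U^\star$. Choose a large $k_0$ with
\[
\|U_{k_0}-U^\star\|+\frac{\sqrt{e_{k_0}/c_1}}{1-\sqrt q}<\epsilon.
\]
Suppose that $U_{k_0},\dots,U_k$ are within $\epsilon$ of $U^\star$. By~\eqref{eq:dec} and~\eqref{eq:q},
\[
\eta_{r+1}\le\sqrt{e_r/c_1}\le\sqrt{e_{k_0}/c_1}\;q^{(r-k_0)/2}\qquad(k_0\le r\le k).
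\]
Summing shows that $U_{k+1}$ is also within $\epsilon$ of $U^\star$. By induction, \eqref{eq:q} holds for all $k>k_0$ and $\eta_k=O(q^{k/2})$. Hence $\|U_k-U^\star\|=O(q^{k/2})$.

Let $\tau_1,\dots,\tau_M\in[0,1]$ be the singular values of $\Phi_k\Phi_{k-1}^\T$. The alignment in Algorithm~1 gives
\[
\|\Phi_k-\Phi_{k-1}\|^2=2\sum_i(1-\tau_i)\le2\sum_i(1-\tau_i^2)=\|P_k-P_{k-1}\|^2.
\]
So $\Phi_k$, and with it $W_k$, converges at the same rate. By Step~2, the Riemannian gradients in $P$ (hence in $\Phi$) and in $\Psi$ vanish at the limit. The limiting normal cone has a closed graph, so $-\nabla_SF_X(U^\star)=\lim Y_k$ is a limiting normal. The limit is therefore stationary.\qed

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}
Let $u(\tau)=(\cos\tau,\sin\tau)^\T$, and use the local coordinates
\[
P=u(p)u(p)^\T,\qquad \psi_{1,2}=u(m\pm\vartheta),\qquad S_{\ell j}=b-\sigma_{\ell j},\quad \sigma_{\ell j}\ge0.
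\]
Put $y=(p,m,\sigma)$. Write $F=F_X=\|g(y,\vartheta)\|^2$, where $g$ stacks the three weighted residuals in~\eqref{eq:F}. Then $g(0,\vartheta)=O(\vartheta^2)$.

Near the origin, the first coordinate of $x_j-z_j$ is at least a constant times $\vartheta^2+\sigma_{1j}+\sigma_{2j}$. The second coordinate is $-2b\sin m\cos\vartheta+O(\|\sigma\|)$. Also $2b|\sin p|=\|Qx_j\|\le\|Qz_j\|+\|x_j-z_j\|$. Hence
\begin{equation}\label{eq:growth}
\|y\|+\vartheta^2\le C\sqrt F.
\end{equation}
Taylor's formula gives $(\partial_yg)y=g(y,\vartheta)-g(0,\vartheta)+O(\|y\|^2)$, and so
\[
\ip{\nabla_yF}{y}\ge2F-C\sqrt F\,(\vartheta^2+\|y\|^2).
\]
We can therefore fix a large $C_0$ such that, near the origin, $F(0,\vartheta)\le C_0\vartheta^4$, and $\ip{\nabla_yF}{y}\ge F$ wherever $F\ge C_0\vartheta^4$.

Since $\kappa=L_0$, the coefficient set is a box, and $S_k+\sigma_k$ belongs to it. Thus $\ip{Y_k}{\sigma_k}\le0$, and Step~2 of Appendix~\ref{app:main} gives $\ip{\nabla_yF}{y}\le C\eta_k\|y_k\|$ at $U_k$. If $F_k\ge C_0\vartheta_k^4$, then~\eqref{eq:growth} yields $F_k\le C\eta_k^2$. By~\eqref{eq:dec}, it follows in that case that $F_k\le q_0F_{k-1}$, for a fixed $q_0<1$.

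Start from $y_0=0$ and a small $\vartheta_0>0$. By~\eqref{eq:dec} and~\eqref{eq:growth}, the run remains in an $O(\vartheta_0)$ neighborhood of the origin. We claim that $F_k\le C_0\vartheta_k^4$ for all $k$. If this holds at $k-1$, then
\begin{equation}\label{eq:slow}
|\vartheta_k-\vartheta_{k-1}|\le C\sqrt{F_{k-1}}\le C'\vartheta_{k-1}^2,
\end{equation}
so $\vartheta_k^4\ge q_0\vartheta_{k-1}^4$ when $\vartheta_0$ is small. If the claim failed at $k$, we would get $F_k\le q_0F_{k-1}\le C_0\vartheta_k^4$, a contradiction.

Thus~\eqref{eq:slow} holds for all $k$. It gives $\vartheta_k>0$ and $1/\vartheta_k\le1/\vartheta_{k-1}+2C'$. By~\eqref{eq:growth}, $F_k\ge ck^{-4}$.

Finally, \eqref{eq:err} shows that $\lim F_k$ is a critical value of $F$ for some pattern. A smooth semi-algebraic function has finitely many critical values~\cite{BCR}. For small $\vartheta_0$, the only one in $[0,F_0]$ is $0$, so $F_k\to0$.\qed

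\end{document}
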